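\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{exa}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\def\R{\mathbb R}\def\E{\mathbb E}\def\P{\mathbb P}\def\W{\mathbb W}
\def\C{\mathscr C}\def\F{\mathscr F}\def\L{\mathscr L}\def\O{\mathcal O}
\def\d{\mathrm d}\def\dd{\delta}\def\si{\sigma}\def\8{\infty}
\def\<{\langle}\def\>{\rangle}\def\Lip{\mathrm{Lip}_q}

\title{\bf Exact strong order of interpolated tamed Euler schemes for path-dependent McKean--Vlasov SDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ren and Wu built a least squares estimator for path-dependent McKean--Vlasov equations on a tamed Euler--Maruyama scheme with linear interpolation. They obtained every strong order below $1/2$ and attributed the loss to path dependence. We ask whether the loss is real and what causes it. For non-degenerate noise and coefficients that are (locally) Lipschitz in the uniform norm, we prove three things. (i) Every Lipschitz functional of the segment process is $1/2$-H\"older in $L^p$, although the segment process itself is not. (ii) With step $\dd$, the linearly interpolated scheme has exact order $\sqrt{\dd\log(1/\dd)}$, and the logarithm occurs even at the terminal time of one fixed scalar equation. (iii) If the gaps are filled with independent Brownian bridges, the same increments of the driving noise give the optimal order $\sqrt\dd$. For this, of the order of $\log(1/\dd)$ bridge points per step are necessary and sufficient.
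\end{abstract}

\section{Introduction and main results}

We first fix notation. The Euclidean norm is $|\cdot|$, the Hilbert--Schmidt norm is $\|\cdot\|$, and $A^*$ is the transpose of $A$. The uniform norm of a path $x$ on its domain is $\|x\|_\8$, and $\omega(x,h):=\sup_{|t-s|\le h}|x(t)-x(s)|$. Fix $r_0,T>0$ and let $\C:=C([-r_0,0];\R^d)$. For a path $x$ starting at time $-r_0$, put
$$x_t(v):=x(t+v),\quad v\in[-r_0,0],\qquad \|x\|_{[t]}:=\sup_{-r_0\le s\le t}|x(s)|.$$
Let $\mathcal P_2(\C)$ be the set of probability measures on $\C$ with finite second moment, equipped with the Wasserstein distance $\W_2$, and let $\L_U$ be the law of $U$. We write $I_\eta x$ for the polygonal interpolation of $x$ at the points of $\eta\mathbb Z$, and $I_0x:=x$.

The Euler--Maruyama (EM) scheme has strong order $1/2$ for SDEs with Lipschitz coefficients. This remains true when memory enters through finitely many delays or through integrals of the past; see, e.g., \cite{BY,HMY}. For coefficients that are Lipschitz only in the uniform norm, the bounds known to us fall short of this. They give every order below $1/2$ (cf. \cite{HN,Mao}) or carry a factor $\sqrt{\log(1/\dd)}$ (cf. \cite{BL,FN}). That factor is known to be necessary when a whole path is recovered from finitely many values, either strongly \cite{MG} or by a polygon in law \cite[Proposition 4.2]{HT}. However, those lower bounds already hold for Brownian motion, for which the scheme is exact on the grid. They say nothing about the computed values.

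Ren and Wu \cite{RW} studied drift estimation for the equation
\begin{equation}\label{sde}
\d X(t)=b(X_t,\mu_t)\d t+\si(X_t,\mu_t)\d B(t),\qquad \mu_t:=\L_{X_t},\qquad X_0=\xi\in\C.
\end{equation}
Here $B$ is an $m$-dimensional Brownian motion on $(\Omega,\F,(\F_t),\P)$, and $b$, $\si$ map $\C\times\mathcal P_2(\C)$ to $\R^d$, $\R^d\otimes\R^m$. We keep their drift parameter and noise level fixed and absorb them into $b$ and $\si$. Their contrast function comes from a tamed EM scheme whose past is reconstructed by linear interpolation. They showed that its order is arbitrarily close to $1/2$, and in \cite[Remark 2.1]{RW} they read the gap as a feature of path-dependent equations. This suggests our question: \emph{is there really a loss, and if so, is it due to path dependence or to the interpolation?}

We assume that there are $L,q\ge1$ such that, for all $\zeta,\zeta'\in\C$ and $\mu,\nu\in\mathcal P_2(\C)$,
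\begin{enumerate}
\item[({\bf A1})] $\<\zeta(0)-\zeta'(0),b(\zeta,\mu)-b(\zeta',\nu)\>\le L\{\|\zeta-\zeta'\|_\8^2+\W_2(\mu,\nu)^2\}$;
\item[({\bf A2})] $\|\si(\zeta,\mu)-\si(\zeta',\nu)\|\le L\{\|\zeta-\zeta'\|_\8+\W_2(\mu,\nu)\}$;
\item[({\bf A3})] $|b(\zeta,\mu)-b(\zeta',\nu)|\le L\{(1+\|\zeta\|_\8^q+\|\zeta'\|_\8^q)\|\zeta-\zeta'\|_\8+\W_2(\mu,\nu)\}$;
\item[({\bf A4})] $\si\si^*$ is invertible and $\|(\si\si^*)^{-1}(\zeta,\mu)\|\le L\{1+\|\zeta\|_\8^q+\mu(\|\cdot\|_\8^2)^q\}$;
\item[({\bf A5})] $|\xi(t)-\xi(s)|\le L|t-s|$ for $s,t\in[-r_0,0]$.
\end{enumerate}
All five follow from the hypotheses of \cite[Theorem 1.1]{RW}. Under them, \eqref{sde} has a unique strong solution with $\E\|X\|_{[t]}^2<\8$ for all $t$; see \cite[Theorem 3.1]{HRW}.

Let $\dd=T/n\le1/2$ with $r_0/\dd$ an integer, let $t_\dd:=\lfloor t/\dd\rfloor\dd$, and tame the drift as in \cite{RW} (see also \cite{HJK,Sa}):
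$$b^{(\dd)}:=\frac{b}{1+\dd^\alpha|b|},\qquad \alpha\in(0,1/2].$$
Choose $N\in\{1,2,\dots,\8\}$ and set $\eta:=\dd/N$. Let $B'$ be either an $m$-dimensional Brownian motion independent of $B$, or $B$ itself. Starting from $Y_0=\xi$ and $V_0=I_\eta\xi$, define step by step on $[0,T]$
\begin{equation}\label{scheme}
\begin{split}
\d Y(t)&=b^{(\dd)}(V_{t_\dd},\nu_t)\d t+\si(V_{t_\dd},\nu_t)\d B(t),\qquad \nu_t:=\L_{V_{t_\dd}},\\
V(t)&=(I_\dd Y)(t)+\si(V_{t_\dd},\nu_t)(I_\eta B'-I_\dd B')(t).
\end{split}
\end{equation}
Three cases are of interest.
\begin{itemize}
\item If $N=1$, then $V=I_\dd Y$ and \eqref{scheme} is the scheme of \cite{RW}.
\item If $N=\8$ and $B'=B$, then $V=Y$ and \eqref{scheme} is the continuous tamed EM scheme.
\item If $B'$ is independent of $B$, each gap is filled with an artificial Brownian bridge, sampled at $N-1$ interior points. The values $Y(k\dd)$ then depend on $B$ only through $B(\dd),\dots,B(n\dd)$.
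\end{itemize}

Two logarithms enter the usual error analysis. One comes from the interpolation error. The other comes from the sliding of the window, and it is present even when $V=Y$: for Brownian motion and $t>0$, L\'evy's modulus of continuity shows that $\E\|X_{t+h}-X_t\|_\8^2$ is of order $h\log(1/h)$. Our first theorem shows that no fixed Lipschitz functional detects this second logarithm. It also shows that no such functional detects the first, once the gaps are filled with bridges.

We say that a real function $F$ on a space of continuous paths belongs to $\Lip$ if
$$|F(x)-F(y)|\le(1+\|x\|_\8^q+\|y\|_\8^q)\|x-y\|_\8 .$$
For $B'$ independent of $B$, the \emph{bridge interpolation} of the observations $X(k\dd)$ is given by $\widehat X_0:=I_\dd\xi$ and
$$\widehat X(t):=(I_\dd X)(t)+\si\big((I_\dd X)_{t_\dd},\mu_{t_\dd}\big)(B'-I_\dd B')(t),\qquad t\in[0,T].$$

\begin{thm}\label{th1}
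Let $({\bf A1})$--$({\bf A5})$ hold. For every $p\ge1$ there is $c_p>0$ such that, for all $F:\C\to\R$ in $\Lip$, all $s,t\in[0,T]$ and all $\dd$,
\begin{align}
\E|F(X_t)-F(X_s)|^p&\le c_p|t-s|^{p/2},\label{shift}\\
\E|F(X_t)-F(\widehat X_t)|^p&\le c_p\,\dd^{p/2}.\label{fill}
\end{align}
\end{thm}

In particular, $\E\sum_i|F(X_{s_{i+1}})-F(X_{s_i})|^2\le c_2T$ for every partition $(s_i)$ of $[0,T]$. By contrast, the segment process of Brownian motion has no scalar quadratic variation; see \cite[Section 5.2]{DFR}.

The second theorem gives the error of \eqref{scheme}. We set $\eta\log(1/\eta):=0$ when $N=\8$.

\begin{thm}\label{th2}
Let $({\bf A1})$--$({\bf A5})$ hold. For every $p\ge1$ there is $c_p>0$, independent of $\dd$ and $N$, such that for both choices of $B'$,
$$\Big(\E\sup_{0\le t\le T}|X(t)-Y(t)|^p\Big)^{1/p}\le c_p\Big(\dd^\alpha+\sqrt{\eta\log(1/\eta)}\Big).$$
In particular, if $\alpha=1/2$ and $N\ge\log(1/\dd)$, the error is at most $3c_p\sqrt\dd$.
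\end{thm}

For $\alpha=1/2$, neither term can be improved, as the following example shows. Its second part is a variant of the lower bound of Clark and Cameron \cite{CC}, included for completeness.

\begin{exa}\label{exa}
Let $r_0=T=1$.

{\rm(1)} Let $d=m=1$, $\si=1$ and $\xi(v)=1+v$. There are a bounded Lipschitz function $b:\C\to\R$ and $\dd_0>0$ such that, for all $\dd\le\dd_0$, all finite $N$, all $\alpha$ and both choices of $B'$,
$$\P\Big(Y(1)-X(1)\ge\tfrac1{128}\sqrt{\eta\log(1/\eta)}\Big)\ge\tfrac14 .$$

{\rm(2)} Let $d=m=2$, $b=0$, $\xi=0$ and $\si(\zeta,\mu)=\mathrm{diag}(1,2+\sin\zeta^1(0))$. If $U$ is a function of $B(\dd),\dots,B(n\dd)$ and of a random element independent of $B$, then $\E|X(1)-U|^2\ge\dd/24$.
\end{exa}

Relative to the work above, these results add the following.
\begin{itemize}
\item[(i)] The loss in \cite[Remark 2.1]{RW} is real. For $\alpha=1/2$, that scheme has exact order $\sqrt{\dd\log(1/\dd)}$. The lower bound holds at a single grid point, for a drift that does not depend on $\dd$.
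\item[(ii)] Path dependence itself costs nothing. The continuous scheme has order exactly $1/2$ for coefficients that may depend on the whole sliding window and on its law. This rests on \eqref{shift}, which appears to be new.
\item[(iii)] The same order is reached from $n$ values of $B$ and $n$ evaluations of the coefficients, and no method using these values of $B$ does better in general. The scheme \eqref{scheme} with $\alpha=1/2$ attains it for all equations in our class if and only if $N/\log(1/\dd)$ stays bounded away from zero.
\end{itemize}

The proofs use two known devices. The first is Slepian's Gaussian interpolation \cite{Sl}, with covariances compared in the maximum norm as in Chatterjee \cite{Ch}. The second is the generalized coupling by feedback control of Kulik and Scheutzow \cite{KS}, which Hamaguchi and Taguchi \cite{HT} applied to the weak error of the EM scheme. We join them by factoring the time shift into two time changes, each of which fixes a grid. Brownian bridge corrections are familiar in weak approximation; see, e.g., \cite{Go}.

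\begin{rem}
Assumption ({\bf A4}) enters only through Lemma \ref{track}, and we do not know whether it can be dropped. As in \cite{RW}, the laws $\nu_t$ are used exactly, and we do not treat their particle approximation. The bridges require of the order of $nN$ auxiliary Gaussian variables. So the gain in (iii) concerns the information on $B$ and the number of coefficient evaluations, not the total number of random variables.
\end{rem}

Theorem \ref{th1}, Theorem \ref{th2} and Example \ref{exa} are proved in Sections \ref{s2}, \ref{s3} and \ref{s4}, respectively. Constants $c,c_p$ may change from line to line. They may depend on $b,\si,\xi,L,q,r_0,T$, but never on step sizes, grids, time points or functionals in $\Lip$. For a random variable $U$ and a number $a\ge0$, we write
$$U=\O(a)\quad\text{if}\quad\|U\|_{L^p}\le c_p\,a\ \text{ for every }p\ge1 .$$
By H\"older's inequality, $\O(a)\O(a')=\O(aa')$. When $B'$ is independent of $B$, we take it to be $\F_0$-measurable.

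\section{Proof of Theorem \ref{th1}}\label{s2}

In this section $X$ is considered on $[-r_0,T+1]$, and $B'$ is independent of $B$. From ({\bf A1})--({\bf A3}),
\begin{equation}\label{growth}
\begin{split}
\<\zeta(0),b(\zeta,\mu)\>^++\|\si(\zeta,\mu)\|^2&\le c\{1+\|\zeta\|_\8^2+\mu(\|\cdot\|_\8^2)\},\\
|b(\zeta,\mu)|&\le c\{1+\|\zeta\|_\8^{q+1}+\mu(\|\cdot\|_\8^2)\}.
\end{split}
\end{equation}
It\^o's formula and the Burkholder--Davis--Gundy (BDG) and Gronwall inequalities give $\|X\|_\8=\O(1)$ in the usual way. Hence $\sup_t(|b(X_t,\mu_t)|+\|\si(X_t,\mu_t)\|)=\O(1)$. We shall often use that, for $\Phi\in\Lip$ and random paths $U,U'$ with $\|U\|_\8+\|U'\|_\8=\O(1)$,
\begin{equation}\label{lip}
\|U-U'\|_\8=\O(a)\quad\Longrightarrow\quad\Phi(U)-\Phi(U')=\O(a).
\end{equation}

The first lemma collects standard estimates; for the modulus of continuity, cf. \cite{FN}.

\begin{lem}\label{basic}
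{\rm(1)} Let $\d U=f\,\d t+g\,\d B$ on $[0,T]$ or $[0,T+1]$, with $U_0=\xi$ and $\Lambda:=\sup_t(|f(t)|+\|g(t)\|)=\O(1)$. Then, for $h\le1/2$ and each fixed $s\ge0$,
$$\sup_{s\le t\le s+h}|U(t)-U(s)|=\O(\sqrt h),\qquad \omega(U,h)=\O\big(\sqrt{h\log(1/h)}\big).$$
In particular $\omega(U,h)=\O(h^{1/3})$.

{\rm(2)} $\W_2(\mu_t,\mu_s)\le c|t-s|^{1/2}$ for $s,t\in[0,T+1]$.
\end{lem}

\begin{proof}
(1) The first bound follows from the BDG inequality. For the second, it suffices to treat one coordinate $M$ of $\int g\,\d B$. The exponential martingale inequality on the intervals $[ih,(i+1)h]$ gives
$$\P(\omega(M,h)>3x,\ \Lambda\le j)\le c\,h^{-1}\exp\big(-x^2/(2j^2h)\big).$$
Thus $\|\omega(M,h)1_{\{\Lambda\le j\}}\|_{L^{2p}}\le c_p\,j\sqrt{h\log(1/h)}$. By the Cauchy--Schwarz inequality,
$$\|\omega(M,h)\|_{L^p}\le c_p\sqrt{h\log(1/h)}\sum_{j\ge1}j\,\P(\Lambda\ge j-1)^{1/(2p)},$$
and the sum is bounded because $\Lambda=\O(1)$.

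(2) Let $X'$ be the solution of \eqref{sde} driven by $B(h+\cdot)-B(h)$, so that $\L_{X'_s}=\mu_s$. Put $D:=X(h+\cdot)-X'$. Then $\W_2(\mu_{s+h},\mu_s)^2\le\E\|D\|_{[s]}^2$. It\^o's formula, ({\bf A1}), ({\bf A2}) and the BDG and Gronwall inequalities give $\E\|D\|_{[s]}^2\le c\,\E\|X_h-\xi\|_\8^2$. By ({\bf A5}) and (1), the right side is at most $ch$.
\end{proof}

Let $\|U\|_\psi:=\inf\{a>0:\E\exp(U^2/a^2)\le2\}$ be the sub-Gaussian norm. We recall two facts. The supremum of the modulus of a continuous centred Gaussian martingale with terminal variance $v$ has norm at most $c\sqrt v$. Moreover, by \cite[Lemma 2.2.2]{VW},
\begin{equation}\label{max}
\Big\|\max_{1\le k\le K}|U_k|\Big\|_\psi\le c\sqrt{\log(1+K)}\,\max_{1\le k\le K}\|U_k\|_\psi .
\end{equation}

The next lemma is where the logarithm disappears. The essential hypothesis is that the two processes have the same law.

\begin{lem}\label{gauss}
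Let $G,G'$ be continuous $\R^m$-valued processes on a compact interval which are jointly centred Gaussian and have the same law. Suppose that, for some $\kappa>0$,
\begin{equation}\label{kappa}
\big|\E\big[G^i(s)\big(G^j(t)-G'^j(t)\big)\big]\big|\le\kappa\qquad\text{for all }s,t,i,j.
\end{equation}
If $f$ is $1$-Lipschitz for the uniform norm, then $\|f(G)-f(G')\|_\psi\le\sqrt{8m\kappa}$.
\end{lem}

\begin{proof}
By polygonal approximation, mollification and Fatou's lemma, we may assume that $G,G'$ are finite-dimensional vectors, and that $f$ is smooth with bounded derivatives and $\sum_i|\partial_if|\le\sqrt m$. Let $G''$ be a copy of $G$ independent of $(G,G')$. For $\lambda\in[0,1]$ and $a\in\R$, put
$$(U,U'):=\sqrt\lambda\,(G,G')+\sqrt{1-\lambda}\,(G'',G''),\qquad \Psi(x,y):=\exp\{a(f(x)-f(y))\}.$$
The covariance matrices of $(G,G')$ and $(G'',G'')$ have the same diagonal blocks. So Gaussian integration by parts leaves only the mixed derivatives:
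\begin{align*}
\frac{\d}{\d\lambda}\E\Psi(U,U')&=\sum_{i,j}\E[G_i(G'_j-G_j)]\,\E\,\partial_{x_i}\partial_{y_j}\Psi(U,U')\\
&=a^2\sum_{i,j}\E[G_i(G_j-G'_j)]\,\E[\partial_if(U)\,\partial_jf(U')\,\Psi(U,U')]\\
&\le m\kappa a^2\,\E\Psi(U,U').
\end{align*}
At $\lambda=0$ we have $\Psi(U,U')=1$. Hence $\E\exp\{a(f(G)-f(G'))\}\le\exp(m\kappa a^2)$. Averaging over $a\sim N(0,1/(4m\kappa))$ yields $\E\exp\{(f(G)-f(G'))^2/(8m\kappa)\}\le\sqrt2$.
\end{proof}

Sub-Gaussian bounds survive the addition of a drift in the following form.

\begin{lem}\label{transfer}
Let $u$ be progressively measurable on a bounded interval $[0,T']$, with $\int_0^{T'}|u|^2\d t=\O(1)$, and let $W:=B+\int_0^\cdot u\,\d t$. If $g$ is a measurable function of two paths and $\|g(B,B')\|_\psi\le a$, then $g(W,B')=\O(a)$.
\end{lem}

\begin{proof}
Put $\ell:=\int_0^{T'}\<u,\d B\>+\frac12\int_0^{T'}|u|^2\d t$, so that $\ell=\O(1)$. Define $W^j,\ell^j$ in the same way, with $u$ set to zero once $\int_0^t|u|^2\d s$ reaches $j$. By Girsanov's theorem, the law of $(W^j,B')$ under $\exp(-\ell^j)\P$ is the law of $(B,B')$ under $\P$. On $\{\int_0^{T'}|u|^2\d t<j\}$ we have $(W^j,\ell^j)=(W,\ell)$. Letting $j\to\8$ gives
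$$\E\exp\{g(W,B')^2/a^2-\ell\}\le2.$$
Therefore $(g(W,B')^2/a^2-\ell)^+=\O(1)$, and so $g(W,B')^2/a^2=\O(1)$.
\end{proof}

For $H\le1/2$, an \emph{$H$-grid} is a set $\pi=\{0=t_0<\dots<t_K\}$ with $T\le t_K\le T+1$ whose blocks $J_k:=[t_k,t_{k+1}]$ have lengths in $[H/2,H]$. Given $\pi$, all paths are restricted to times $t\le t_K$. We write $\bar x$ for the polygonal interpolation of $x$ along $\pi$, with $\bar x=x$ at negative times.

For $w\in C([0,t_K];\R^m)$, define $z=\Gamma(w)$ by $z_0=\xi$ and
$$z(t)=z(t_k)+S_k(w(t)-w(t_k)),\qquad S_k:=\si(\bar z_{t_k},\mu_{t_k}),\qquad t\in J_k.$$
If a continuous path $\beta$ vanishes on $\pi$, let $S\beta$ be the continuous path equal to $S_k\beta$ on $J_k$ and to $0$ on $[-r_0,0]$. Then
\begin{equation}\label{dec}
z=\bar z+S(w-\bar w),\qquad\text{where $\bar z$ and $S$ depend only on $\bar w$}.
\end{equation}
Thus $\Gamma(B)$ is Gaussian given $\bar B$. The next lemma shows that, after a change of drift, this scheme follows $X$ much more closely than $\sqrt H$.

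\begin{lem}\label{track}
For every $H$-grid there is a progressively measurable $u$ with $\sup_t|u(t)|=\O(1)$ such that $W:=B+\int_0^\cdot u\,\d t$ and $Z:=\Gamma(W)$ satisfy
$$\|X-Z\|_\8=\O(H^{2/3}),\qquad \max_k\|S_k\|=\O(1).$$
\end{lem}

\begin{proof}
Let $\gamma:=H^{-1/2}$. Starting from $Z_0=\xi$, solve on successive blocks $J_k$ the linear equation
$$\d Z(t)=\{b(X_t,\mu_t)+\gamma(X(t)-Z(t))\}\d t+S_k\,\d B(t),\qquad S_k=\si(\bar Z_{t_k},\mu_{t_k}).$$
Put $e:=X-Z$ and $u(t):=S_k^*(S_kS_k^*)^{-1}\{b(X_t,\mu_t)+\gamma e(t)\}$ for $t\in[t_k,t_{k+1})$. Then $\d Z=S_k\d W$, so $Z=\Gamma(W)$. Moreover,
$$\d e=-\gamma e\,\d t+g\,\d B,\qquad g(t):=\si(X_t,\mu_t)-S_k .$$
By ({\bf A2}) and Lemma \ref{basic}(2),
\begin{equation}\label{g}
\|g(t)\|\le c\big\{\omega(X,H)+\sqrt H+\|e\|_{[t]}\big\}.
\end{equation}

Fix $p\ge8$ and let $E_p$ be the $L^p$ norm of $\|e\|_\8$, which is finite by induction over the blocks. For $t\in[a,a+1/\gamma]$,
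$$|e(t)|\le\Big|\int_0^t\exp(\gamma(s-a))\,g(s)\,\d B(s)\Big|.$$
By the BDG and Minkowski inequalities, the supremum of $|e|$ over this interval has $L^p$ norm at most $c_p\gamma^{-1/2}\sup_s\|g(s)\|_{L^p}$. At most $(T+2)\gamma$ such intervals cover $[0,t_K]$, and $\gamma^{1/p-1/2}\le H^{3/16}$. Hence \eqref{g} and Lemma \ref{basic}(1) give
$$E_p\le c_pH^{3/16}\big\{\sqrt{H\log(1/H)}+E_p\big\}.$$
If $c_pH^{3/16}\le1/2$, it follows that $E_p\le c_pH^{2/3}$, because $11/16>2/3$. Otherwise $H$ is bounded below and $\gamma$ is bounded above in terms of $p$. In that case \eqref{g} and Gronwall's inequality give $E_p\le c_p$, which is the same bound.

Consequently $\|Z\|_\8=\O(1)$ and $\gamma\|e\|_\8=\O(1)$. The bounds on $S_k$ and $u$ now follow from \eqref{growth} and ({\bf A4}).
\end{proof}

We now exchange the bridges of $Z$ for other ones. In the next two lemmas, $\Phi\in\Lip$ is a function on $C([-r_0,T];\R^d)$, applied to longer paths by restriction.

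\begin{lem}\label{swap}
Let $W,Z,S$ be as in Lemma \ref{track}. Let $R$ be a measurable map from pairs of paths to continuous paths vanishing on $\pi$. Suppose that $(G,G'):=(B-\bar B,R(B,B'))$ is independent of $\bar B$ and satisfies the hypotheses of Lemma \ref{gauss}. Then $Z':=\bar Z+S\,R(W,B')$ satisfies
$$\|Z'\|_\8=\O(1),\qquad\Phi(X)-\Phi(Z')=\O\big(\sqrt\kappa+H^{2/3}\big).$$
\end{lem}

\begin{proof}
Let $\Pi$ be the projection of $\R^m$ onto its closed unit ball, applied to paths pointwise. In the notation of \eqref{dec}, put
$$\Lambda:=1+\max_k\|S_k\|,\qquad D(\bar w):=\Lambda\{1+2(\|\bar z\|_\8+\Lambda)^q\},\qquad f_{\bar w}(\beta):=\frac{\Phi(\bar z+S\,\Pi\beta)}{D(\bar w)}.$$
For fixed $\bar w$, the function $f_{\bar w}$ is $1$-Lipschitz on paths vanishing on $\pi$, and so it has a $1$-Lipschitz extension to all paths. Let
$$g(w,w'):=f_{\bar w}(w-\bar w)-f_{\bar w}(R(w,w')).$$
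Lemma \ref{gauss}, applied conditionally on $\bar B$, gives $\|g(B,B')\|_\psi\le\sqrt{8m\kappa}$. By Lemma \ref{transfer}, $g(W,B')=\O(\sqrt\kappa)$. By Lemma \ref{track}, $D(\bar W)=\O(1)$. Therefore
\begin{equation}\label{trunc}
\Phi\big(\bar Z+S\,\Pi(W-\bar W)\big)-\Phi\big(\bar Z+S\,\Pi R(W,B')\big)=\O(\sqrt\kappa).
\end{equation}

By \eqref{max}, both $\|G\|_\8$ and $\|G'\|_\8$ have sub-Gaussian norm at most $cH^{1/3}$. Lemma \ref{transfer} then gives $\|W-\bar W\|_\8+\|R(W,B')\|_\8=\O(H^{1/3})$, and in particular $\|Z'\|_\8=\O(1)$. Since $|x-\Pi x|\le|x|^3$, it follows from \eqref{lip} that removing $\Pi$ from \eqref{trunc} costs $\O(H)$. Thus $\Phi(Z)-\Phi(Z')=\O(\sqrt\kappa+H)$. Finally, $\Phi(X)-\Phi(Z)=\O(H^{2/3})$ by Lemma \ref{track}.
\end{proof}

The last lemma treats small time changes that fix a grid.

\begin{lem}\label{change}
Let $h\le8^{-4}$, $H=h^{3/4}$, and let $\pi$ be an $H$-grid. Let $\varphi$ be an increasing piecewise affine bijection of $[-r_0,t_K]$ which fixes every point of $[-r_0,0]\cup\pi$ and satisfies
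\begin{equation}\label{adm}
\int_{J_k}|\varphi'-1|\,\d t\le2h\ \text{ for all }k,\qquad|\varphi'-1|\le4h/H\ \text{ on }[t_1,t_K].
\end{equation}
Then $\Phi(X\circ\varphi)-\Phi(X)=\O(\sqrt h)$.
\end{lem}

\begin{proof}
The map $\varphi$ preserves each block, $|\varphi(t)-t|\le h$, and $h/H\le1/8$. Consider the step function $\vartheta:=((\varphi^{-1})')^{1/2}$. A change of variables gives $\int_{J_k}|\vartheta^2-1|=\int_{J_k}|\varphi'-1|\le2h$. Also $|\vartheta^2-1|\le8h/H$ on $[t_1,t_K]$. Both $|\vartheta-1|$ and $(\vartheta-1)^2$ are at most $|\vartheta^2-1|$, so
\begin{equation}\label{theta}
\int_{J_k}|\vartheta-1|\le2h\ \ (k\ge0),\qquad\int_{J_0}(\vartheta-1)^2\le2h,\qquad\int_{J_k}(\vartheta-1)^2\le\frac{16h^2}{H}\ \ (k\ge1).
\end{equation}

For paths $w,w'$, define
$$\beta:=w-\bar w,\qquad A:=\beta+\overline{w'},\qquad A^\varphi(t):=\int_0^{\varphi(t)}\vartheta\,\d A,\qquad R(w,w'):=A^\varphi-\overline{A^\varphi}.$$
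The integral is a finite sum, and $\beta=A-\bar A$. Let $M_k(s):=\int_{t_k}^s(\vartheta-1)\d A$. For $t\in J_k$ we have $A^\varphi(t)-A^\varphi(t_k)=A(\varphi(t))-A(t_k)+M_k(\varphi(t))$. Hence $\Delta(w,w'):=R(w,w')-\beta\circ\varphi$ is given on $J_k$ by
\begin{equation}\label{Delta}
\Delta(t)=\bar A(\varphi(t))-\bar A(t)+M_k(\varphi(t))-\frac{t-t_k}{t_{k+1}-t_k}M_k(t_{k+1}).
\end{equation}

First take $(w,w')=(B,B')$. Then $A$ is a Brownian motion independent of $\bar B$. The process $A^\varphi$ is also a Brownian motion, because $\int_0^{\varphi(t)}\vartheta^2=t$. So $\beta$ and $R$ are jointly centred Gaussian, have the same law, and are together independent of $\bar B$.

We check \eqref{kappa}. Different coordinates are independent, so we may take $i=j$. The covariance function of $\beta^i$ is $1$-Lipschitz in each variable, whence
$$\big|\E\big[\beta^i(s)\big(\beta^i(t)-\beta^i(\varphi(t))\big)\big]\big|\le h.$$
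The variable $\beta^i(s)$ is independent of $\bar A$, and it is the Wiener integral against $A^i$ of a function bounded by $1$. So \eqref{theta} and \eqref{Delta} give $|\E[\beta^i(s)\Delta^i(t)]|\le4h$. Thus \eqref{kappa} holds with $\kappa=5h$. Since $H^{2/3}=\sqrt h$, Lemma \ref{swap} yields
\begin{equation}\label{half}
\Phi(X)-\Phi(Z')=\O(\sqrt h),\qquad Z'=\bar Z+S\,R(W,B').
\end{equation}

It remains to compare $Z'$ with $X\circ\varphi$. On $J_k$ we have $|\bar A\circ\varphi-\bar A|\le(2h/H)|A(t_{k+1})-A(t_k)|$. By \eqref{theta} and \eqref{Delta}, the sub-Gaussian norm of $\sup_{J_k}|\Delta(B,B')|$ is therefore at most $c\sqrt h$ for $k=0$, and at most $ch/\sqrt H=ch^{5/8}$ for $k\ge1$. By \eqref{max}, the norm of $\|\Delta(B,B')\|_\8$ is at most $c\sqrt h$. Lemma \ref{transfer} gives $\|\Delta(W,B')\|_\8=\O(\sqrt h)$. As $\varphi$ preserves the blocks, \eqref{dec} implies
$$Z\circ\varphi-Z'=\bar Z\circ\varphi-\bar Z-S\,\Delta(W,B').$$
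Furthermore,
$$\|\bar Z\circ\varphi-\bar Z\|_\8\le\frac{2h}H\big\{\omega(X,H)+2\|X-Z\|_\8\big\}=\O(hH^{-2/3})=\O(\sqrt h).$$
Together with Lemma \ref{track}, this shows that $\|X\circ\varphi-Z'\|_\8=\O(\sqrt h)$. The assertion follows from \eqref{lip} and \eqref{half}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
We begin with \eqref{shift}. Let $t=s+h$ with $h>0$. Since $F(X_t)-F(X_s)=\O(1)$, we may assume that $h\le8^{-4}$. Put $H=h^{3/4}$ and, for $v\ge-r_0$,
$$\varphi_1(v):=v+\frac{2h}H\,\mathrm{dist}(v^+,H\mathbb Z),\qquad\tau(v):=v+\min(v^+,h),\qquad\varphi_2:=\tau\circ\varphi_1^{-1}.$$
Let $\pi_1:=\{kH:k\ge0\}$ and $\pi_2:=\{0\}\cup\{(k+\frac12)H+h:k\ge0\}$, each cut off at its first point not less than $T$. Both are $H$-grids.

The map $\varphi_1$ fixes $\pi_1$, and $|\varphi_1'-1|=2h/H$ at positive times. So it satisfies \eqref{adm} for $\pi_1$. As for $\varphi_2$, for $v\ge0$ we have
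$$\varphi_2(\varphi_1(v))-\varphi_1(v)=\min(v,h)-\frac{2h}H\,\mathrm{dist}(v,H\mathbb Z).$$
The right side vanishes at $0$ and at the points $(k+\frac12)H$, whose images under $\varphi_1$ are the points of $\pi_2$. Between two consecutive zeros it first increases and then decreases, and its maximum is at most $h$. So $\varphi_2$ fixes $\pi_2$, and $\varphi_2-\mathrm{id}$ has total variation at most $2h$ on each block. Beyond the first block, $\varphi_2'=(1\pm2h/H)^{-1}$. Hence $\varphi_2$ satisfies \eqref{adm} for $\pi_2$.

Since $\varphi_1(s)\le s+h\le T$, both $\Phi_1(x):=F(x_s)$ and $\Phi_2(x):=F((x\circ\varphi_1)_s)$ are functions in $\Lip$ on $C([-r_0,T];\R^d)$. Because $\tau=\varphi_2\circ\varphi_1$, two applications of Lemma \ref{change} give
$$F((X\circ\tau)_s)-F(X_s)=\{\Phi_2(X\circ\varphi_2)-\Phi_2(X)\}+\{\Phi_1(X\circ\varphi_1)-\Phi_1(X)\}=\O(\sqrt h).$$
Finally, $\tau(v)=v+h$ for $v\ge h$. So ({\bf A5}) and Lemma \ref{basic}(1) give
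$$\|(X\circ\tau)_s-X_{s+h}\|_\8\le Lh+2\sup_{0\le v\le2h}|X(v)-X(0)|=\O(\sqrt h).$$
With \eqref{lip}, this proves \eqref{shift}.

For \eqref{fill}, take $H=\dd$, $\pi=\{k\dd:0\le k\le n\}$ and $R(w,w'):=w'-\overline{w'}$. Then $G$ and $G'$ are independent, and \eqref{kappa} holds with $\kappa=\dd/4$. Lemma \ref{swap} gives $F(X_t)-F(Z'_t)=\O(\sqrt\dd)$ for $Z'=\bar Z+S(B'-I_\dd B')$. By ({\bf A2}), ({\bf A5}) and Lemma \ref{track},
$$\|Z'-\widehat X\|_\8\le\big(\|X-Z\|_\8+L\dd\big)\big(1+L\|B'-I_\dd B'\|_\8\big)=\O(\dd^{2/3}).$$
Hence $\|\widehat X\|_\8=\O(1)$, and \eqref{fill} follows from \eqref{lip}.
\end{proof}

\section{Proof of Theorem \ref{th2}}\label{s3}

From now on all paths end at time $T$. Put
$$\rho:=\dd^\alpha+\sqrt{\eta\log(1/\eta)}\ \ge\ \sqrt\dd,\qquad e:=X-Y.$$
For both choices of $B'$, the process $\widetilde B:=I_\dd B+B'-I_\dd B'$ is a Brownian motion in its own filtration. Define $\widetilde Y_0:=\xi$ and
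$$\widetilde Y(t):=(I_\dd Y)(t)+\si(V_{t_\dd},\nu_t)(B'-I_\dd B')(t),\qquad t\in[0,T].$$
Then $\widetilde Y$, $V$ and $Y$ agree at the points $k\dd$, and
\begin{equation}\label{tilde}
\d\widetilde Y(t)=b^{(\dd)}(V_{t_\dd},\nu_t)\d t+\si(V_{t_\dd},\nu_t)\d\widetilde B(t),\qquad V=I_\eta\widetilde Y .
\end{equation}
By induction over the steps, the law of $(\widetilde Y,V)$ is the same for both choices of $B'$. In particular, so is $\nu_t$.

We first need moment bounds. The argument is that of \cite[Lemma 2.1]{RW}.

\begin{lem}\label{mom}
We have $\|Y\|_\8+\|V\|_\8=\O(1)$ and
$$Y(t)-Y(t_\dd)=\O(\sqrt\dd),\qquad\|V-\widetilde Y\|_\8=\O(\rho),\qquad\|V-I_\dd Y\|_\8=\O(\dd^{1/3}).$$
\end{lem}

\begin{proof}
Suppose first that $B'=B$. Then $V=I_\eta Y$, so $\|V_{t_\dd}\|_\8\le\|Y\|_{[t]}$ and $V_{t_\dd}(0)=Y(t_\dd)$. Fix $p\ge2$ and let $y(t):=1+(\E\|Y\|_{[t]}^{2p})^{1/(2p)}$. This is finite, since $|b^{(\dd)}|\le\dd^{-1/2}$ and $\si$ grows linearly. For the same reasons, $\|Y(t)-Y(t_\dd)\|_{L^p}\le c_p\sqrt\dd\,y(t)$. By \eqref{growth},
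$$\<Y(t),b^{(\dd)}(V_{t_\dd},\nu_t)\>\le c\big\{1+\|Y\|_{[t]}^2+\E\|Y\|_{[t]}^2\big\}+\dd^{-1/2}|Y(t)-Y(t_\dd)|,$$
and the right side has $L^p$ norm at most $c_py(t)^2$. It\^o's formula for $|Y|^2$, with the BDG and Minkowski inequalities, gives
$$y(t)^2\le c_p+c_p\int_0^ty(s)^2\d s+c_p\Big(\int_0^ty(s)^4\d s\Big)^{1/2}.$$
Squaring and applying Gronwall's inequality, we get $y(T)\le c_p$.

By equality in law, $\|V\|_\8=\O(1)$ for both choices of $B'$. Since $|b^{(\dd)}|\le|b|$, the suprema over $t$ of the coefficients in \eqref{scheme} and \eqref{tilde} are $\O(1)$. So $\|Y\|_\8=\O(1)$, and Lemma \ref{basic}(1) applies to $Y$ and $\widetilde Y$. It remains to note that $\|V-\widetilde Y\|_\8\le\omega(\widetilde Y,\eta)$ and $\|V-I_\dd Y\|_\8\le2\omega(\widetilde Y,\dd)$.
\end{proof}

The next lemma compares $X$ with the scheme through an intermediate path $U$. This path must be uniformly close to $V$, but it need only resemble $X$ as seen by the coefficients.

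\begin{lem}\label{stab}
Let $U$ be a continuous random path with $\|U\|_\8=\O(1)$ and $U(k\dd)=X(k\dd)$ for $0\le k\le n$. Put $Q(t):=\|U_{t_\dd}-V_{t_\dd}\|_\8+\W_2(\mu_t,\nu_t)$. Suppose that, for $t\in[0,T]$ and $p\ge2$,
\begin{gather}
|b(X_t,\mu_t)-b(U_{t_\dd},\mu_t)|+\|\si(X_t,\mu_t)-\si(U_{t_\dd},\mu_t)\|=\O(\rho),\label{Ha}\\
\|Q(t)\|_{L^p}\le c_p\big\{\rho+(\E\|e\|_{[t]}^p)^{1/p}\big\}.\label{Hb}
\end{gather}
Then $\|e\|_\8=\O(\rho)$.
\end{lem}

\begin{proof}
Fix $p\ge2$ and let $y(t):=\rho+(\E\|e\|_{[t]}^{2p})^{1/(2p)}$, which is finite by Lemma \ref{mom}. The drift of $e$ is $D_1+D_2+D_3$, where
\begin{gather*}
D_1:=b(X_t,\mu_t)-b(U_{t_\dd},\mu_t),\qquad D_2:=b(U_{t_\dd},\mu_t)-b(V_{t_\dd},\nu_t),\\
D_3:=(b-b^{(\dd)})(V_{t_\dd},\nu_t).
\end{gather*}
We have $D_1=\O(\rho)$ by \eqref{Ha}, and $|D_3|\le\dd^\alpha|b(V_{t_\dd},\nu_t)|^2=\O(\rho)$. Since $e(t_\dd)=U_{t_\dd}(0)-V_{t_\dd}(0)$, assumptions ({\bf A1}) and ({\bf A3}) give
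$$\<e(t),D_2\>\le LQ(t)^2+L|e(t)-e(t_\dd)|\,(1+\|U\|_\8^q+\|V\|_\8^q)\,Q(t).$$
In the last term, the factor multiplying $Q(t)$ is $\O(\sqrt\dd)$ by Lemmas \ref{basic} and \ref{mom}. Hence \eqref{Hb} yields
$$\big\|\<e(t),D_1+D_2+D_3\>^+\big\|_{L^p}\le c_p\,y(t)^2.$$
By ({\bf A2}), \eqref{Ha} and \eqref{Hb}, the diffusion coefficient of $e$ has $L^{2p}$ norm at most $c_py(t)$. It\^o's formula for $|e|^2$ now gives
$$y(t)^2\le c_p\rho^2+c_p\int_0^ty(s)^2\d s+c_p\Big(\int_0^ty(s)^4\d s\Big)^{1/2}.$$
Squaring and applying Gronwall's inequality, we obtain $y(T)\le c_p\rho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
For each fixed $t$, the entries of $b(\cdot,\mu_t)/L$ and $\si(\cdot,\mu_t)/L$ belong to $\Lip$. The constants in Theorem \ref{th1} do not depend on the functional. Hence \eqref{Ha} holds for $U=X$ by \eqref{shift}, and for $U=\widehat X$ by \eqref{shift} and \eqref{fill}.

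\emph{The case $B'=B$.} Take $U=X$. Here $\widetilde Y=Y$, so Lemma \ref{mom} gives $\|X_{t_\dd}-V_{t_\dd}\|_\8\le\|e\|_{[t]}+\O(\rho)$. By Lemma \ref{basic}(2),
$$\W_2(\mu_t,\nu_t)\le c\sqrt\dd+\big(\E\|X_{t_\dd}-V_{t_\dd}\|_\8^2\big)^{1/2}.$$
Thus \eqref{Hb} holds, and Lemma \ref{stab} gives $\|e\|_\8=\O(\rho)$. It follows that
\begin{equation}\label{law}
\sup_{0\le t\le T}\W_2(\mu_t,\nu_t)\le c\rho .
\end{equation}

\emph{The case of independent $B'$.} The laws $\nu_t$ are unchanged, so \eqref{law} still holds. Take $U=\widehat X$. On $[-r_0,0]$ we have $|\widehat X-\widetilde Y|\le L\dd$. For $s\in[0,T]$,
$$\widehat X(s)-\widetilde Y(s)=(I_\dd e)(s)+\big\{\si((I_\dd X)_{s_\dd},\mu_{s_\dd})-\si(V_{s_\dd},\nu_{s_\dd})\big\}(B'-I_\dd B')(s).$$
Let $\beta:=\|B'-I_\dd B'\|_\8=\O(\dd^{1/3})$. By ({\bf A2}) and \eqref{law},
$$\|\widehat X-\widetilde Y\|_{[t_\dd]}\le L\dd+\|e\|_{[t]}+L\beta\big\{\|e\|_{[t]}+\|I_\dd Y-V\|_\8+c\rho\big\}.$$
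Now $\beta\|e\|_{[t]}\le\|e\|_{[t]}+\beta^2\|e\|_\8$. By Lemma \ref{mom}, both $\beta^2\|e\|_\8$ and $\beta\|I_\dd Y-V\|_\8$ are $\O(\dd^{2/3})$, and $\|\widetilde Y-V\|_\8=\O(\rho)$. Therefore
$$\|\widehat X_{t_\dd}-V_{t_\dd}\|_\8\le(1+L)\|e\|_{[t]}+\O(\rho).$$
Together with \eqref{law}, this is \eqref{Hb}. Lemma \ref{stab} again gives $\|e\|_\8=\O(\rho)$.

Finally, if $N\ge\log(1/\dd)$, then $\eta\log(1/\eta)=\dd\{\log(1/\dd)+\log N\}/N\le2\dd$. This proves the last assertion.
\end{proof}

\section{Proof of Example \ref{exa}}\label{s4}

\begin{proof}[Proof of Example \ref{exa}]
(1) We construct a drift that acts only on paths smoother than Brownian motion. Let $\ell(h):=\sqrt{h\log(1/h)}$. L\'evy's theorem \cite[Theorem 1.1.1]{CR} states that, on any fixed compact interval of positive length, $\omega(B,h)/\ell(h)\to\sqrt2$ almost surely as $h\to0$. So we can fix $h_0\in(0,1/3]$ such that the event
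$$\Omega_1:=\big\{\omega(B|_{[0,1/2]},h)\ge\ell(h)\text{ for all }0<h\le h_0\big\}$$
has probability at least $1/2$. Define
$$\Psi(\zeta):=\sup_{0<h\le h_0}\big(\ell(h)-\omega(\zeta,h)\big)^+,\qquad b(\zeta):=\min\{(4\zeta(-1)-2)^+,1\}\,\Psi(\zeta).$$
The function $\Psi$ is $2$-Lipschitz with values in $[0,1]$. So $b$ is $6$-Lipschitz with values in $[0,1]$, and ({\bf A1})--({\bf A5}) hold.

For $t\in[0,1]$ we have $X_t(-1)=\xi(t-1)=t$. Hence the drift vanishes up to time $1/2$, and $X=1+B$ on $[0,1/2]$. For $t\in[1/2,1]$, the window $[t-1,t]$ contains $[0,1/2]$, so $\Psi(X_t)=0$ on $\Omega_1$. Thus $X(1)=1+B(1)$ on $\Omega_1$. For the scheme, $V_{k\dd}(-1)=k\dd$ and $b^{(\dd)}\ge b/2\ge0$. Therefore, on $\Omega_1$,
\begin{equation}\label{low}
Y(1)-X(1)=\dd\sum_{k=0}^{n-1}b^{(\dd)}(V_{k\dd})\ge\frac\dd2\sum_{3n/4\le k<n}\Psi(V_{k\dd}).
\end{equation}

By \eqref{tilde}, $\omega(\widetilde Y,\eta)\le\eta+\omega(\widetilde B,\eta)$, where $\widetilde B$ is a Brownian motion. By L\'evy's theorem again, there is $\dd_0\le\min(h_0,1/8)$ such that
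$$\Omega_2:=\{\omega(\widetilde Y,\eta)\le2\ell(\eta)\}$$
has probability at least $3/4$ whenever $0<\eta\le\dd\le\dd_0$. On $\Omega_2$, the slopes of the polygon $V=I_\eta\widetilde Y$ are at most $2\ell(\eta)/\eta$ in modulus. Hence $\omega(V_{k\dd},\eta/16)\le\ell(\eta)/8$, whereas $\ell(\eta/16)\ge\ell(\eta)/4$. So $\Psi(V_{k\dd})\ge\ell(\eta)/8$ for every $k$.

The last sum in \eqref{low} has at least $n/4-1\ge n/8$ terms. Consequently $Y(1)-X(1)\ge\ell(\eta)/128$ on $\Omega_1\cap\Omega_2$, an event of probability at least $1/4$.

(2) Clearly ({\bf A1})--({\bf A5}) hold. The second coordinate of $X(1)$ is $\int_0^1f\,\d B^2$, where $f:=2+\sin B^1$. Condition on $B^1$, on the values $B^2(k\dd)$, and on the independent random element. Then $U$ is known, and the conditional variance of the integral is the squared $L^2[0,1]$ distance from $f$ to its block averages. Hence
$$\E|X(1)-U|^2\ge\frac1\dd\sum_{k=0}^{n-1}\iint_{k\dd<s<t<(k+1)\dd}\E|f(t)-f(s)|^2\,\d s\,\d t .$$
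For $0\le s<t\le1$, a Gaussian computation gives
$$\E|f(t)-f(s)|^2\ge\E\,\mathrm{Var}\big(\sin B^1(t)\,\big|\,B^1(s)\big)=\tfrac12\big(1-\mathrm e^{-(t-s)}\big)\big(1+\mathrm e^{-(t+s)}\big)\ge\frac{t-s}4 .$$
Each double integral is therefore at least $\dd^3/24$. Since $n\dd=1$, the assertion follows.
\end{proof}

\end{document}
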